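\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,times}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\vt}{\mathbf{t}}
\newcommand{\valpha}{\bm{\alpha}}
\newcommand{\vbeta}{\bm{\beta}}
\newcommand{\veta}{\bm{\eta}}
\newcommand{\vxi}{\bm{\xi}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\wh}{\widehat}

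\title{Random Fourier Features and Spectral Approximation:\\
Short Proofs of the Tight Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Avron, Kapralov, Musco, Musco, Velingker and Zandieh determined how many random
Fourier features are needed to spectrally approximate a regularized Gaussian
kernel matrix on $n$ points. Up to a logarithmic factor the answer is
$n/\lambda$, where $\lambda$ is the ridge parameter. Almost all the difficulty
lies in the lower bound. We give a short, elementary proof of that bound, under
weaker hypotheses and with no loss in the dimension. Our test vector comes from
a random walk that never leaves the data grid, so the proof needs neither
Poisson summation nor truncation estimates.

We also shorten the companion results. The same random walk gives the lower
bound on the ridge leverage function, and Plancherel's theorem gives the upper
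bound in a few lines. It follows that the guarantee of the improved sampler of
Avron et al.\ is already achieved by drawing frequencies from a wider Gaussian.
\end{abstract}

\section{Introduction}

Kernel ridge regression fits a function to data at $\x_1,\dots,\x_n\in\RR^d$ by
solving a linear system with matrix $\K+\lambda\I$, where
$\K_{ij}=k(\x_i,\x_j)$ and $\lambda>0$. For large $n$ this is expensive. The
random Fourier features method of Rahimi and Recht~\cite{RR07} draws $s$
frequencies, builds from them a matrix $\Z\in\CC^{n\times s}$, and uses
$\Z\Z^*$ in place of $\K$. Avron et al.~\cite{AKM} showed that the substitution
is statistically and algorithmically sound when
\begin{equation}\label{eq:spectral}
(1-\Delta)(\K+\lambda\I)\preceq \Z\Z^*+\lambda\I\preceq(1+\Delta)(\K+\lambda\I).
\end{equation}

How many frequencies does~\eqref{eq:spectral} require? Write
$n_\lambda=n/\lambda$. The main result of~\cite{AKM} is that, for constant
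$\Delta$, $O(n_\lambda\log n_\lambda)$ frequencies suffice (their Theorem~9)
and $\Omega(n_\lambda)$ are necessary for the Gaussian kernel (their
Theorem~10).\footnote{Numbers refer to the full version, arXiv:1804.09893.}
The lower bound holds on a grid for which a different sampling distribution
needs far fewer frequencies (their Theorem~12). Sufficiency is a quick
consequence of matrix concentration. Necessity rests on three appendices (B, D
and F) of Fourier and Gaussian estimates. Our purpose is to replace these with a
short argument. We obtain the following.

\begin{itemize}
\item We prove the lower bound at full strength (Theorem~\ref{thm:lower}). The
failure of spectral approximation is proved entirely in
Appendix~\ref{app:main}, from the definitions. The argument works in one
coordinate, whatever the dimension. This removes the factor $4^{-d}$ and the
restrictions on $d$ in the original statement.

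\item We prove the two bounds on the Gaussian ridge leverage function, Theorems
16 and 17 of~\cite{AKM}, in stronger form (Theorems~\ref{thm:lev-ub}
and~\ref{thm:lev-lb}). The upper bound needs no test function.

\item We deduce the improved sampling guarantee for the distribution
$N(0,2\log(n_\lambda)\I_d)$, which needs no special sampling procedure
(Theorem~\ref{thm:improved}).
\end{itemize}

No result of~\cite{AKM} is assumed. The only tool we use beyond textbook facts
is the matrix Bernstein inequality, and only to show that a given number of
samples suffices.

\section{Preliminaries}

\subsection{Setup and Notation}

Logarithms are natural, and $L\equiv\log n_\lambda$. The statistical dimension
is $s_\lambda(\K)\equiv\Tr((\K+\lambda\I)^{-1}\K)$. We write $\phi$ for the
density of a standard normal variable $g$, and use the standard bound
$\Pr(|g|>u)\le e^{-u^2/2}$ for $u\ge0$. The Fourier transform of an integrable
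function is $\wh f(\vt)=\int f(\x)e^{2\pi i\x^\T\vt}d\x$, and that of a finitely
supported distribution is $\wh w(\vt)=\sum_\x w(\x)e^{2\pi i\x^\T\vt}$.

The \emph{grid of radius $R$} with $n=m^d$ points is $G^d\subseteq[-R,R]^d$,
where
\[
G\equiv\{-R+jh:\ j=0,\dots,m-1\},\qquad h\equiv 2R/m .
\]
Up to a translation, which changes neither $\K$ nor $\Z\Z^*$, this is the
dataset used in~\cite{AKM}.

\subsection{Random Fourier Features}

Let $k$ be a real shift-invariant kernel whose Fourier transform is a
probability density $p$. Setting $\z(\veta)_j\equiv e^{-2\pi i\x_j^\T\veta}$, we
have
\begin{equation}\label{eq:bochner}
\K=\int_{\RR^d}\z(\vxi)\z(\vxi)^*\,p(\vxi)\,d\vxi .
\end{equation}
By \emph{the Gaussian kernel} we mean the one with bandwidth $(2\pi)^{-1}$, for
which $p(\veta)=(2\pi)^{-d/2}e^{-\|\veta\|_2^2/2}$. Other bandwidths amount to
rescaling the data.

Given independent samples $\veta_1,\dots,\veta_s$ from a density $q$ that is
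positive wherever $p$ is, the $l$th column of $\Z$ is
$\z(\veta_l)\sqrt{p(\veta_l)/(s\,q(\veta_l))}$. \emph{Classical} random Fourier
features take $q=p$, so that $\Z\Z^*=\frac1s\sum_l\z(\veta_l)\z(\veta_l)^*$.

\subsection{Related Work}

The statements we prove are, up to the improvements indicated, those of Avron
et al.~\cite{AKM}. So is the plan of the lower bound: find an unusually large
sampled frequency, and test against a smoothed box modulated to that frequency.
They smooth with a Gaussian on $\RR^d$, sample the result on an infinite
lattice, and truncate it to the grid. Most of their proof controls the errors
that these steps create. We know of no other proof of their lower bound.

Smoothing by repeated convolution with boxes is a classical way to build cutoff
functions~\cite[\S1.3]{Hor}. Its discrete form is a standard filter in sparse
Fourier transform algorithms; see Indyk and Kapralov~\cite{IK14} and Cevher et
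al.~\cite{CKSZ17}. We borrow this device. What we add is the pointwise
inequality~\eqref{eq:key}, by which such a filter cancels the growth of the
Gaussian density, and the reduction to one coordinate. Our leverage upper bound
adapts the usual proof of Nikolskii's inequality for bandlimited functions.

Bach~\cite{Bach17} studied a leverage function for random features defined with
respect to a data distribution. Later work gives other ways to outperform
classical features in low dimension. Erd\'elyi, Musco and Musco~\cite{EMM20}
remove the dependence on the radius for $d=1$, using inequalities for
exponential sums. Fink Shustin and Avron~\cite{FA21} obtain spectral
approximations with polylogarithmically many features by Gauss--Legendre
quadrature.

\section{Sampling by Ridge Leverage}

The \emph{ridge leverage function} is
\begin{equation}\label{eq:tau}
\tau_\lambda(\veta)\equiv p(\veta)\,\z(\veta)^*(\K+\lambda\I)^{-1}\z(\veta)
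=\max_{\valpha\in\CC^n\setminus\{0\}}
\frac{p(\veta)\,|\z(\veta)^*\valpha|^2}{\valpha^*(\K+\lambda\I)\valpha},
\end{equation}
where the second equality is Cauchy--Schwarz. Since $\|\z(\veta)\|_2^2=n$, we
have $\tau_\lambda\le n_\lambda p$. Taking a trace in~\eqref{eq:bochner} gives
$\int\tau_\lambda=s_\lambda(\K)$.

The two results in this section are Lemma~8 and Theorem~9 of~\cite{AKM}. Their
argument was already short, and we repeat it only for completeness.

\begin{lem}\label{lem:sampling}
Let $0<\Delta\le1/2$, $0<\rho<1$ and $\|\K\|_2\ge\lambda$. Suppose that
$\tilde\tau\ge\tau_\lambda$ and $T\equiv\int\tilde\tau<\infty$. If
$s\ge\frac83\Delta^{-2}T\log(16s_\lambda(\K)/\rho)$ frequencies are drawn from
$q=\tilde\tau/T$, then \eqref{eq:spectral} holds with probability at least
$1-\rho$.
\end{lem}

\begin{proof}
We use the Hermitian case of~\cite[Theorem 7.3.1]{Tropp}. If $\X_l$ are
independent, centered Hermitian matrices with $\|\X_l\|_2\le T$ and
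$\sum_l\EE\X_l^2\preceq\V$, then for $t\ge\|\V\|_2^{1/2}+T/3$,
\[
\Pr\Big(\Big\|\sum_l\X_l\Big\|_2\ge t\Big)\le
\frac{8\Tr\V}{\|\V\|_2}\exp\Big(\frac{-t^2/2}{\|\V\|_2+Tt/3}\Big).
\]
Let $\A=(\K+\lambda\I)^{-1/2}$, $\M=\A\K\A$ and
$\Y_l=\frac{p(\veta_l)}{q(\veta_l)}\A\z(\veta_l)\z(\veta_l)^*\A$. Then
$\EE\Y_l=\M$, and \eqref{eq:spectral} says that
$\|\sum_l(\Y_l-\M)\|_2\le s\Delta$. Since
$\Tr\Y_l=\tau_\lambda(\veta_l)/q(\veta_l)\le T$, we have
$0\preceq\Y_l\preceq T\I$. So we may take $\X_l=\Y_l-\M$ and $\V=sT\M$. Here
$1/2\le\|\M\|_2\le1$ and $\Tr\M=s_\lambda(\K)\ge1/2$. In particular
$s\ge4T/\Delta^2$, so $t=s\Delta$ is admissible. The failure probability is at
most $16s_\lambda(\K)\exp(-3s\Delta^2/(8T))\le\rho$.
\end{proof}

Taking $\tilde\tau=n_\lambda p$ gives the bound for classical features.

\begin{thm}\label{thm:upper}
Let $0<\Delta\le1/2$, $0<\rho<1$ and $\|\K\|_2\ge\lambda$. With
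$s\ge\frac83\Delta^{-2}n_\lambda\log(16s_\lambda(\K)/\rho)$ classical random
Fourier features, \eqref{eq:spectral} holds with probability at least $1-\rho$.
\end{thm}

\section{Lower Bound for Classical Features}

Our main theorem shows that the factor $n_\lambda$ in Theorem~\ref{thm:upper}
is necessary, even when the statistical dimension is small. It is proved in
Appendix~\ref{app:main}.

\begin{thm}\label{thm:lower}
Take the Gaussian kernel in any dimension $d\ge1$, on the grid of radius $R$
with $n=m^d$ points. Suppose that
\[
1\le s\le \frac{n_\lambda}{12}\qquad\text{and}\qquad
6L\le R\le\frac{m}{20\sqrt L}.
\]
If $\Z$ consists of $s$ classical random Fourier features, then with
probability at least $1/2$ some $\valpha\in\RR^n$ satisfies
\begin{equation}\label{eq:fail}
\valpha^\T(\K+\lambda\I)\valpha<\tfrac23\,\valpha^\T(\Z\Z^*+\lambda\I)\valpha .
\end{equation}
Moreover, $s_\lambda(\K)\le4(8R\sqrt L)^d$.
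\end{thm}

\begin{rem}
Theorem~10 of~\cite{AKM} asserts \eqref{eq:fail}, with the same probability,
when $s\le n_\lambda/(13\cdot2^{2d+4})$ and $2000L\le R\le m/(800\sqrt L)$,
under further conditions on $n$, $m$, $d$ and $\lambda$. These hypotheses imply
ours.

That theorem also says that its grid in $[-R,R]^d$ has
$s_\lambda(\K)=O(R\cdot\mathrm{poly}(L))$. For $d=1$ this is our last claim.
For $d\ge2$ we read the polynomial as depending on $d$, as it does in the
supporting estimate~\cite[Corollary 18]{AKM}. The clause then follows by
applying Theorem~\ref{thm:lower} to the grid of radius $6L$, which lies in
$[-R,R]^d$ and has $s_\lambda(\K)\le4(48L^{3/2})^d$.
\end{rem}

\section{Improved Sampling from a Wider Gaussian}

Classical features fail because large frequencies are drawn too rarely, and so
carry too much weight when they do appear. Increasing the variance repairs
this.

\begin{thm}\label{thm:improved}
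Take the Gaussian kernel on $n$ points in an $\ell_\infty$-ball of radius $R$,
with $n_\lambda\ge2$. Let
\[
T_R\equiv\sqrt e\,(4\pi L)^{d/2}\big((2R+\sqrt L)^d+1\big)
=O\big((15R)^dL^{d/2}+(8L)^d\big).
\]
Then $s_\lambda(\K)\le T_R$. Suppose also that $0<\Delta\le1/2$, $0<\rho<1$ and
$\|\K\|_2\ge\lambda$. If $s\ge\frac83\Delta^{-2}T_R\log(16s_\lambda(\K)/\rho)$
frequencies are drawn from $N(0,2L\I_d)$, then \eqref{eq:spectral} holds with
probability at least $1-\rho$.
\end{thm}

\begin{proof}
Theorem~\ref{thm:lev-ub} below gives $\tau_\lambda\le C\equiv(2R+\sqrt L)^d+1$.
We also have $\tau_\lambda(\veta)\le n_\lambda e^{-\|\veta\|_2^2/2}$. Take the
geometric mean of these bounds, with weight $\theta=1/(2L)<1$ on the second:
\[
\tau_\lambda(\veta)\le C^{1-\theta}n_\lambda^\theta e^{-\theta\|\veta\|_2^2/2}
\le\sqrt e\,C\,e^{-\|\veta\|_2^2/(4L)}.
\]
The right side is $T_R$ times the density of $N(0,2L\I_d)$. Integrating gives
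the first claim, and Lemma~\ref{lem:sampling} gives the second.
\end{proof}

Each sample costs $d$ normal variates. Theorem~12 of~\cite{AKM} has
$O((248R)^dL^{d/2}+(200L)^{2d})$ in place of $T_R$, and inherits the conditions
on $\Delta$, $\|\K\|_2$ and $n_\lambda$ from their Lemma~8 and Theorem~16. It
samples from a piecewise defined function $\bar\tau_R$ that is everywhere at
least $\min(C,n_\lambda p)$. Our proof therefore gives the spectral guarantee
for that distribution too.

\section{Bounds on the Gaussian Ridge Leverage Function}

Both bounds come from the maximization in~\eqref{eq:tau}.

\subsection{Upper Bound}

The function $\sqrt{p(\vxi)}\,\z(\vxi)^*\valpha$ is the Fourier transform of a
sum of narrow Gaussians placed at the data points. It is thus nearly
bandlimited, and cannot have a tall spike.

\begin{thm}\label{thm:lev-ub}
Take the Gaussian kernel on $n$ points in an $\ell_\infty$-ball of radius $R$,
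with $n_\lambda\ge1$. Then $\tau_\lambda(\veta)\le(2R+\sqrt L)^d+1$ for every
$\veta\in\RR^d$.
\end{thm}

\begin{proof}
Let $\psi$ be $(2\pi)^{-d/4}$ times the density of $N(0,(8\pi^2)^{-1}\I_d)$, so
that $\wh\psi=\sqrt p$. A union bound over the coordinates and the inequality
$d\le(2\pi)^{d/4}$ give
\[
\int_{\|\y\|_\infty>\sqrt L/2}\psi(\y)\,d\y\le(2\pi)^{-d/4}\,d\,e^{-\pi^2L}
\le n_\lambda^{-1/2}.
\]
For $\valpha\in\CC^n$ put $f(\y)=\sum_j\alpha_j\psi(\y-\x_j)$. Then
$\wh f(\vxi)=\sqrt{p(\vxi)}\,\z(\vxi)^*\valpha$, so
$\|f\|_2^2=\valpha^*\K\valpha$ by Plancherel's theorem and~\eqref{eq:bochner}.
Enlarge the ball containing the data to a concentric ball $Q$ of radius
$R+\sqrt L/2$. Then
\[
|\wh f(\veta)|\le\int_Q|f|+\int_{Q^c}|f|
\le\sqrt{\operatorname{vol}Q}\,\|f\|_2+n_\lambda^{-1/2}\|\valpha\|_1
\le\sqrt{\operatorname{vol}Q}\,\|f\|_2+\sqrt\lambda\,\|\valpha\|_2 .
\]
By Cauchy--Schwarz,
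$|\wh f(\veta)|^2\le(\operatorname{vol}Q+1)\,\valpha^*(\K+\lambda\I)\valpha$.
Now apply~\eqref{eq:tau}.
\end{proof}

This implies Theorem~16 of~\cite{AKM}, which gives the bound
$(12.4\max(R,2000L^{3/2}))^d+1$ when $n_\lambda\ge2$, $d\le n_\lambda/4$ and
$\|\veta\|_\infty\le10\sqrt L$.

\subsection{Lower Bound}

The leverage lower bound and Theorem~\ref{thm:lower} both rest on one
one-dimensional lemma.

\begin{lem}\label{lem:window}
Suppose that $B\ge0$ satisfies
\begin{equation}\label{eq:B}
\tfrac23(B^2+2)\le R\le\frac{m}{8(B+1)} .
\end{equation}
For every $\omega\in[-B,B]$ there is a probability distribution $w$ on $G$ with
\[
\|w\|_2^2\le\frac2m\qquad\text{and}\qquad
\int_\RR|\wh w(t)|^2\phi(\omega+t)\,dt\le\frac{2\phi(\omega)}R .
\]
\end{lem}

\paragraph{Lemma~\ref{lem:window} Proof Outline (full proof in
Appendix~\ref{app:window}).}
We take the law of a random walk with one long step and about $\omega^2/2$ short
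ones. The long step is uniform on half of the grid, and supplies the factors
$2/m$ and $1/R$. The short steps have length about $1$ at most. They make
$|\wh w(t)|^2$ decay fast enough to offset the growth of $\phi(\omega+t)$ as
$\omega+t$ approaches $0$.

\begin{thm}\label{thm:lev-lb}
Take the Gaussian kernel on the grid of radius $R$ with $n=m^d$ points, and let
$B\ge0$ satisfy~\eqref{eq:B}. For all $\lambda>0$ and $\|\veta\|_\infty\le B$,
\[
\tau_\lambda(\veta)\ge\Big(\frac R2\Big)^d\frac{p(\veta)}{p(\veta)+R^d/n_\lambda}.
\]
\end{thm}

The proof, in Appendix~\ref{app:lev-lb}, applies the lemma in every coordinate.
Theorem~17 of~\cite{AKM} assumes, among other things, $L\ge1$ and
$2000L\le R\le m/(500\sqrt L)$. These give~\eqref{eq:B} with $B=50\sqrt L$,
which is its range of frequencies. Its bound is weaker, with
$\frac1{128}(R/3)^d$ in place of $(R/2)^d$ and $(4R/3)^d$ in place of $R^d$.

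\section{Conclusions}

The lower bound for classical random Fourier features needs only one rare
sample and one test vector. Building that vector on the grid itself, as a
modulated probability distribution, makes two of the three quantities
in~\eqref{eq:tau} immediate: $\z(\veta)^*\valpha$ equals $1$, and
$\|\valpha\|_2^2$ is at most the largest atom. The third,
$\valpha^*\K\valpha$, takes one pointwise inequality and Parseval's identity.
As in~\cite{AKM}, the radius grows like $\log n_\lambda$. We do not address
their question about datasets of fixed radius.

\appendix

\section{Proof of Theorem~\ref{thm:lower}}\label{app:main}

\subsection{Construction of the Random Walk}\label{app:window}

\begin{proof}[Proof of Lemma~\ref{lem:window}]
Translation does not affect $|\wh w|$, so take $G=h\mathbb Z\cap[0,2R)$.
By~\eqref{eq:B}, $1/h\ge4(|\omega|+1)$. Let $u_c$ be the uniform distribution
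on $\{0,h,\dots,(c-1)h\}$, and set
\[
w=u_a*\underbrace{u_b*\dots*u_b}_{r\text{ times}},\qquad
a=\lceil m/2\rceil,\quad b=2\lceil1/(2h)\rceil,\quad r=\lceil\omega^2/2\rceil .
\]
We have $(a-1)h<R$ and $r(b-1)h\le r(1+h)\le\frac58(\omega^2+2)\le R$, so $w$ is
supported on $G$. Convolution does not increase the largest atom, so
$\|w\|_2^2\le\max w\le1/a\le2/m$.

To bound the integral, split $\RR$ into the periods
$I_j=\{t:|t-j/h|\le1/(2h)\}$, $j\in\mathbb Z$. On $I_0$ we claim that
\[
|\wh u_b(t)|\le\max\big(e^{-t^2},\tfrac12\big).
\]
Since $b$ is even, $u_b$ is the convolution of $u_{b/2}$ with the uniform
distribution on $\{0,bh/2\}$. So if $bh|t|\le1$, then
$|\wh u_b(t)|\le\cos(\pi bht/2)\le e^{-t^2}$, because $bh\ge1$ and
$\cos y\le e^{-y^2/2}$ for $|y|\le\pi/2$. If instead $bh|t|>1$, summing the
geometric series gives $|\wh u_b(t)|\le1/(b|\sin\pi ht|)\le1/(2bh|t|)<1/2$.
This proves the claim.

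As $2r\ge\omega^2$, it follows that for $t\in I_0$,
\begin{equation}\label{eq:key}
|\wh u_b(t)|^{2r}\phi(\omega+t)
\le\max\big(e^{-\omega^2t^2}\cdot e^{-\omega t}\phi(\omega),\
2^{-\omega^2}\phi(0)\big)
\le e^{1/4}\phi(\omega).
\end{equation}
For $t\in I_j$ with $j\ne0$ we have $|t|\ge|j|/(2h)\ge2|\omega|+2|j|$. Hence
$|\omega+t|\ge|\omega|+2|j|$, and the left side of~\eqref{eq:key} is at most
$\phi(\omega+t)\le e^{-2j^2}\phi(\omega)$. Finally, Parseval's identity gives
$\int_{I_j}|\wh u_a|^2=1/(ah)\le1/R$ for every $j$. Since
$\wh w=\wh u_a\,\wh u_b^{\,r}$, summing over the periods yields
\[
\int_\RR|\wh w(t)|^2\phi(\omega+t)\,dt
\le\frac{\phi(\omega)}R\Big(e^{1/4}+\sum_{j\ne0}e^{-2j^2}\Big)
\le\frac{2\phi(\omega)}R .\qedhere
\]
\end{proof}

\subsection{Testing Against One Rare Frequency}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $B=\sqrt{2L}$. Since $n_\lambda\ge12$, we have $B>2$. Thus $R\ge3B^2>6B$ and
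$8(B+1)\le12B\le20\sqrt L$, and \eqref{eq:B} holds.

\emph{A rare frequency.} We have $\Pr(|g|\le B)\ge1-1/n_\lambda>\log2$, so there
is $t_0\in[0,B]$ with $\Pr(t_0\le|g|\le B)=(\log2)/s$. With probability
$1-(1-(\log2)/s)^s\ge1/2$, one of the sampled frequencies, say $\veta$, has first
coordinate $\omega$ with $t_0\le|\omega|\le B$. In that case
\begin{equation}\label{eq:rare}
\phi(\omega)\le\phi(t_0)=\phi(B)+\int_{t_0}^Bu\,\phi(u)\,du
\le\frac1{12s}+\frac{B\log2}{2s}\le\frac B{2s}.
\end{equation}

\emph{The test vector.} For a probability distribution $W$ on the data points,
let $\alpha_j=W(\x_j)\,\z(\veta)_j$. Then $\z(\veta+\vt)^*\valpha=\wh W(\vt)$, so
by~\eqref{eq:bochner},
\begin{equation}\label{eq:test}
\z(\veta)^*\valpha=1,\qquad
\valpha^*(\K+\lambda\I)\valpha
=\int_{\RR^d}|\wh W(\vt)|^2p(\veta+\vt)\,d\vt+\lambda\|W\|_2^2 .
\end{equation}
Let $W$ be the product of the distribution $w$ from Lemma~\ref{lem:window} in
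the first coordinate and the uniform distribution on $G$ in each of the others.
Then $\|W\|_2^2\le2/n$ and $|\wh W(\vt)|\le|\wh w(t_1)|$. Integrating out
$t_2,\dots,t_d$ and using the lemma and~\eqref{eq:rare}, we get
\[
\valpha^*(\K+\lambda\I)\valpha\le\frac{2\phi(\omega)}R+\frac2{n_\lambda}
\le\frac B{Rs}+\frac1{6s}<\frac1{3s}.
\]

\emph{A real test vector.} Write $\valpha=\vbeta_1+i\vbeta_2$ with
$\vbeta_1,\vbeta_2\in\RR^n$. From $\z(\veta)^*\valpha=1$ we get
$\sum_j|\z(\veta)^*\vbeta_j|^2\ge1/2$. Since $\K$ is real symmetric and
$\Z\Z^*\succeq\frac1s\z(\veta)\z(\veta)^*$,
\[
\sum_{j=1}^2\vbeta_j^\T(\K+\lambda\I)\vbeta_j=\valpha^*(\K+\lambda\I)\valpha
<\frac23\cdot\frac1{2s}
\le\frac23\sum_{j=1}^2\vbeta_j^\T(\Z\Z^*+\lambda\I)\vbeta_j .
\]
So $\vbeta_1$ or $\vbeta_2$ satisfies~\eqref{eq:fail}.

For the statistical dimension, Theorem~\ref{thm:improved} and $\sqrt L\le R/8$
give $s_\lambda(\K)\le T_R\le4(8R\sqrt L)^d$.
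\end{proof}

\section{Proof of Theorem~\ref{thm:lev-lb}}\label{app:lev-lb}

The identities~\eqref{eq:test} hold for every $\veta$ and $W$. Let $W$ be the
product of the distributions that Lemma~\ref{lem:window} provides for the $d$
coordinates of $\veta$. Both the integral and $\|W\|_2^2$ factor over the
coordinates, so
\[
\valpha^*(\K+\lambda\I)\valpha\le(2/R)^dp(\veta)+2^d/n_\lambda .
\]
Since $\z(\veta)^*\valpha=1$, the theorem follows from~\eqref{eq:tau}. \qed

\end{document}
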